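# Minimax Dynamic Regret for Reinforcement Learning in Metric Spaces with Unknown Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose AuditVI, an algorithm for episodic reinforcement learning in Lipschitz Markov decision processes (MDPs) that change over time. With $K$ episodes, horizon $H$, covering dimension $d$ and total variation $\Delta$, the leading variation term of its dynamic regret is $H\Lambda^{\frac d{d+3}}\Delta^{\frac1{d+3}}K^{\frac{d+2}{d+3}}$, where $\Lambda$ is a Lipschitz constant. The algorithm does not know $\Delta$, and the initial states may be any sequence fixed in advance. We prove a lower bound that matches this term in $K$, $\Delta$, $H$ and $\Lambda$, up to logarithms. In finite MDPs, our result closes the $H^{1/3}$ gap between the known upper and lower bounds. If the initial states react to the learner, we show that the same rate is attainable when $\Delta$ is known and unattainable otherwise.

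## 1 Introduction

A reinforcement learning (RL) agent in a changing environment must decide how long to trust its data. In a continuous environment, it must also decide over what distance to generalize. Domingues et al. (2021a) gave the first regret bounds for this problem with their algorithm KeRNS. When tuned with knowledge of $\Delta$, it has dynamic regret of order
$$H^2\Delta^{\frac13}K^{\frac{2d+2}{2d+3}}\qquad\text{or}\qquad H^2\Delta^{\frac12}K^{\frac{2d+1}{2d+2}}.$$
For $d>0$, these bounds become linear in $K$ long before $\Delta$ does. The authors left open both the lower bound and the case of unknown $\Delta$. We address both questions under their assumptions on the MDP.

**Related work.** For finite MDPs with $X$ states and $A$ actions, let $\hat\Delta$ be the variation with transitions measured in $\ell_1$. Mao et al. (2021) prove an upper bound of $H^{5/3}(XA\hat\Delta)^{1/3}K^{2/3}$ and a lower bound with $H^{4/3}$ in place of $H^{5/3}$. When $\hat\Delta$ is unknown, they pay an additional $H^{3/2}K^{3/4}$.

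The MASTER reduction of Wei and Luo (2021), which builds on Auer et al. (2019) and Chen et al. (2019), needs no prior knowledge and gives $H^{7/3}(XA\hat\Delta)^{1/3}K^{2/3}$. Given a suitable base learner, its general theorem would also yield our exponents of $K$ and $\Delta$ for a *fixed* initial state. However, MASTER counts a change of initial state as non-stationarity, so its bound can be linear in our setting even when $\Delta=0$. Gerogiannis et al. (2026) treat abrupt changes under reachability and separation conditions. They also report a gap in the analysis of MASTER, on which we do not rely.

For one-dimensional Lipschitz bandits, Nguyen et al. (2025) obtain the optimal rate $\Delta^{1/4}K^{3/4}$ without knowing $\Delta$. Suk and Kpotufe (2023) treat Lipschitz bandits with stochastic contexts. Both works also adapt to a finer notion of change, which we do not consider. For linear bandits with arbitrary contexts, Hu et al. (2026) reach the optimal exponents when the variation is known. M. Zhang (2026) studies the related problem of switching regret against an oblivious adversary.

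In stationary Lipschitz MDPs, Q-learning has regret $H^{5/2}K^{\frac{d+1}{d+2}}$ (Song and Sun, 2019; Sinclair et al., 2019). Long et al. (2026) improve the dependence on $H$, but a product of two covering numbers worsens their exponent of $K$ when the state dimension exceeds one.

**Contributions.**

1. We bound the regret without knowledge of $\Delta$, for arbitrary oblivious initial states (Theorem 1). To our knowledge, the dependence on $H$ is new even for finite MDPs with known $\Delta$.
2. We prove a lower bound matching the leading terms (Theorem 2).
3. We show that obliviousness cannot be dropped when $\Delta$ is unknown (Theorem 3).

## 2 Setting

**Notation.** We write $[n]=\{1,\dots,n\}$, $u_+=\max(u,0)$, and $\wedge,\vee$ for minimum and maximum. Intervals of episodes are sets of integers. For a confidence level $\delta\in(0,1)$, let $\ell=\log(25HK^3/\delta)$. The symbol $\lesssim$ hides only absolute constants and a fixed power of $\ell$.

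**Non-stationary MDPs.** At step $h\in[H]$ of episode $k\in[K]$, playing $z=(x,a)\in\mathcal X\times\mathcal A$ yields a reward in $[0,1]$ with mean $r_h^k(z)$ and a next state drawn from $P_h^k(\cdot|z)$. The sequence of MDPs is fixed in advance. We write $Pf(z)=\int f\,\mathrm dP(\cdot|z)$. In the MDP of episode $k$, a policy $\pi:[H]\times\mathcal X\to\mathcal A$ has value $V^\pi_{k,h}$, and the optimal values are $V^*_{k,h}$ and $Q^*_{k,h}$. As usual, maxima over actions are assumed to be attained measurably.

**Dynamic regret.** The learner sees $x_1^k$ and chooses a policy $\pi_k$, possibly at random. Its regret is
$$\mathcal R(K)=\sum_{k=1}^K\big(V^*_{k,1}-V^{\pi_k}_{k,1}\big)(x_1^k).$$
The initial states are *oblivious* if they form an arbitrary sequence fixed in advance, and *adaptive* if $x_1^k$ may depend on earlier episodes.

**Assumptions.** We use those of Domingues et al. (2021a).

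1. There are known metrics $\rho$ on $\mathcal X\times\mathcal A$ and $\rho_{\mathcal X}$ on $\mathcal X$ with $\rho((x,a),(x',a))\le\rho_{\mathcal X}(x,x')$.
2. Each $r_h^k$ is $L_r$-Lipschitz, and each $z\mapsto P_h^k(\cdot|z)$ is $L_p$-Lipschitz for the Wasserstein distance $\mathbb W_1$.
3. Each $Q^*_{k,h}$ is $L$-Lipschitz.

Let $\Lambda=L+L_r+LL_p$. Let $N_\sigma<\infty$ be the larger of the $\sigma$-covering numbers of $\mathcal X\times\mathcal A$ and $\mathcal X$.

**Definition 1 (MDP variation).** Let
$$\Delta_h^k=\sup_z|r_h^k(z)-r_h^{k+1}(z)|+L\sup_z\mathbb W_1\big(P_h^k(\cdot|z),P_h^{k+1}(\cdot|z)\big).$$
We set $\Delta_{[s,t]}=\sum_{k=s}^{t-1}\sum_h\Delta_h^k$ and $\Delta=\Delta_{[1,K]}$.

## 3 An Algorithm for RL with Unknown Variation

AuditVI combines a base learner that tolerates small changes with a test that decides when to restart it.

### 3.1 Monotone Estimators for Changing MDPs

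The base learner MonoVI$(\epsilon)$ takes a target accuracy $\epsilon>0$ and sets
$$\sigma=\frac{\epsilon}{H\Lambda},\qquad\lambda=\frac{\epsilon\wedge1}{4H^2}.$$
It fixes a minimal $\sigma$-cover $\{z_c\}$ of $\mathcal X\times\mathcal A$ and assigns each point to the *cell* $c$ of a nearest center. It keeps numbers $q_h(c)$, initially equal to $H$, and defines
$$Q_h(z)=H\wedge\min_c\big[q_h(c)+L\rho(z,z_c)\big],\qquad V_h(x)=\max_aQ_h(x,a),\qquad V_{H+1}=0.$$
It proposes the greedy policy. After receiving a trajectory, it runs through $h=H,\dots,1$. Each cell holding $n\ge1$ step-$h$ samples $(\tilde r_i,y_i)$ of reward and next state is updated by
$$q_h(c)\leftarrow q_h(c)\wedge\Big[\frac1\lambda\log\Big(\frac1n\sum_{i=1}^ne^{\lambda(\tilde r_i+V_{h+1}(y_i))}\Big)+\frac{6\ell}{\lambda n}\Big].\tag{1}$$
Thus $V_h$ is $L$-Lipschitz, takes values in $[0,H]$, and never increases over time.

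The running minimum comes from UCBVI (Azar et al., 2017) and the interpolation from Domingues et al. (2021b). The exponential average acts as a variance bonus, in the spirit of risk-seeking exploration (O'Donoghue, 2021).

**Definition 2 (scales).** Let $C_0=2000$, and define
$$\Gamma(\epsilon)=C_0\ell^3H^3N_{\epsilon/(H\Lambda)},\qquad m(\epsilon)=\frac{\Gamma(\epsilon)}{\epsilon(\epsilon\wedge1)}.$$
For $j\ge0$, let $\epsilon_j$ be the smallest $\epsilon\in2^{\mathbb Z}$ with $m(\epsilon)\le2^j$, and let $B_j=2^j\epsilon_j$.

Informally, $m(\epsilon)$ episodes suffice to reach accuracy $\epsilon$, and $B_j$ is the regret budget for $2^j$ episodes.

### 3.2 Algorithm

Let $\alpha=2C_0+2$ and $M=\lfloor\log_2K\rfloor+2\le\ell$. AuditVI runs in blocks until episode $K$. A block of *order* $i$ is planned to last $2^i$ episodes. The first block has order $0$. A block of order $i$ is followed by one of order $0$ if it is aborted, and by one of order $i+1$ otherwise. In particular, $2^i\le K$.

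> **Algorithm 1: one block of order $i$**
>
> 1. Start a fresh MonoVI$(\epsilon_i)$, called the *leader*.
> 2. For each *level* $j\in\{0,\dots,i\}$, split the block into consecutive intervals of length $2^j$. Select each interval independently with probability $p_j=\epsilon_i/\epsilon_j$. A selected interval gets a fresh MonoVI$(\epsilon_j)$, its *auditor*, which is active during that interval and starts with score $0$.
> 3. In episode $k$, draw $U_k$ uniformly from the $M$ symbols $\star,0,\dots,M-2$.
>    - If $U_k=\star$, play the leader's policy and update the leader.
>    - If $U_k=j$ and a level-$j$ auditor is active, play its policy and update it.
>    - Otherwise, play the leader's policy and discard the data.
> 4. Let $R_k$ be the total reward of the episode. For each $j$, add $MR_k(\mathbb I\{U_k=j\}-\mathbb I\{U_k=\star\})$ to the score of the active level-$j$ auditor, if there is one.
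> 5. Dismiss a level-$j$ auditor when its score falls below $-\alpha B_j$. It *wins* if it completes its $2^j$ episodes with score at least $2B_j$.
> 6. Abort the block as soon as the number of wins at some level $j$ exceeds $\tau_j=2\alpha p_jB_i/B_j+\ell$.

The random schedule in step 2 is that of Wei and Luo (2021). The difference is that our short runs are interleaved with the leader and compared with it on the same sequence of initial states. Because of the discarded data, the leader evolves independently of which intervals are selected, until the block ends.

### 3.3 Theoretical guarantees

**Theorem 1.** Define
$$\Phi(\sigma,\Delta)=H(N_\sigma\Delta)^{\frac13}K^{\frac23}+\sqrt{H^3N_\sigma K}+\Lambda HK\sigma+H^2\sqrt{N_\sigma\Delta K}+H^3N_\sigma.$$

(a) For oblivious initial states, with probability at least $1-\delta$, AuditVI satisfies
$$\mathcal R(K)\lesssim\inf_{\sigma>0}\Phi(\sigma,\Delta).$$

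(b) Given $\sigma>0$ and a bound $\bar\Delta\ge\Delta$, periodically restarting MonoVI achieves $\mathcal R(K)\lesssim\Phi(\sigma,\bar\Delta)$ with probability at least $1-\delta$, even for adaptive initial states.

*Proof.* See Appendix D, and Section 5 for an outline.

**Corollary 1.** Suppose that $\Lambda\ge1$ and $N_\sigma\le C\sigma^{-d}$ for $\sigma\le1$. Let
$$\epsilon_*=\Big(\frac{CH^{d+3}\Lambda^d\Delta}{K}\Big)^{\frac1{d+3}}\vee\Big(\frac{CH^{d+3}\Lambda^d}{K}\Big)^{\frac1{d+2}}.$$
Then Theorem 1(a) gives $\mathcal R(K)\lesssim K\epsilon_*(1+\sqrt{H\epsilon_*})$. In particular, if $\epsilon_*\le1/H$,
$$\mathcal R(K)\lesssim H\,(C\Lambda^d\Delta)^{\frac1{d+3}}K^{\frac{d+2}{d+3}}+H^{\frac{d+3}{d+2}}(C\Lambda^d)^{\frac1{d+2}}K^{\frac{d+1}{d+2}}.$$

*Proof.* The claim is trivial if $\epsilon_*>H$. Otherwise take $\sigma=\epsilon_*/(H\Lambda)$. Then $H^3N_\sigma\le K\epsilon_*^2$ and $H^3N_\sigma\Delta\le K\epsilon_*^3$. So the first three terms of $\Phi$ are at most $K\epsilon_*$, and the last two are at most $K\epsilon_*\sqrt{H\epsilon_*}$. ∎

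**Discussion.** For a given $\sigma$, both bounds for KeRNS contain the product of the two covering numbers, and their variation term grows at least as $H^{5/3}$. Theorem 1 has a single covering number and a leading variation term linear in $H$. Table 1 compares the optimized rates.

**Tabular case.** Take discrete metrics, $L=H$ and $\sigma\to0$. Then $N_\sigma=XA$ and $\Delta\le H\hat\Delta$. The leading term becomes $H^{4/3}(XA\hat\Delta)^{1/3}K^{2/3}$, which meets the lower bound of Mao et al. (2021).

**Continuous case.** In every dimension, the regret is sublinear whenever $\Delta\le K^{1-\eta}$ for some $\eta>0$. The two rates of KeRNS require $\Delta<K^{3/(2d+3)}$ and $\Delta<K^{1/(d+1)}$, respectively.

*Table 1: Leading variation terms. Lipschitz constants are omitted.*

| Setting | Source | Regret | Needs $\Delta$ | Initial states |
|---|---|---|---|---|
| $d>0$ | KeRNS | $H^2\Delta^{\frac13}K^{\frac{2d+2}{2d+3}}$ or $H^2\Delta^{\frac12}K^{\frac{2d+1}{2d+2}}$ | yes | adaptive |
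| $d>0$ | Theorem 1(b) | $H\Delta^{\frac1{d+3}}K^{\frac{d+2}{d+3}}$ | yes | adaptive |
| $d>0$ | Theorem 1(a) | $H\Delta^{\frac1{d+3}}K^{\frac{d+2}{d+3}}$ | no | oblivious |
| $d=0$ | Mao et al. | $H^{\frac53}(XA\hat\Delta)^{\frac13}K^{\frac23}$ | yes | oblivious |
| $d=0$ | Wei and Luo | $H^{\frac73}(XA\hat\Delta)^{\frac13}K^{\frac23}$ | no | fixed |
| $d=0$ | Theorem 1(a) | $H^{\frac43}(XA\hat\Delta)^{\frac13}K^{\frac23}$ | no | oblivious |

## 4 Lower Bounds

### 4.1 Optimality of the Rate

Let $(\mathcal X_0,\rho_0)$ and $(\mathcal A,\rho_{\mathcal A})$ be metric spaces. Equip $\mathcal X=\mathcal X_0\times\{0,1\}$ with
$$\rho_{\mathcal X}((x,\omega),(x',\omega'))=\rho_0(x,x')+\tfrac HL|\omega-\omega'|,$$
and let $\rho=\rho_{\mathcal X}+\rho_{\mathcal A}$.

**Theorem 2.** Let $H\ge3$, $0<\epsilon\le H/2$ and $\sigma=\epsilon/(HL)$. Suppose that $\mathcal X_0$ and $\mathcal A$ contain $X\ge1$ and $A\ge2$ points, respectively, at mutual distances at least $2\sigma$. Suppose also that
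$$K\le\frac{H^3XA}{24\epsilon^2}\Big(1\vee\frac{\bar\Delta}\epsilon\Big).$$
Then every algorithm has $\mathbb E\mathcal R(K)\ge K\epsilon/300$ on some MDP sequence that has $\Delta\le\bar\Delta$, has a fixed initial state, and satisfies Assumptions 1–3 with $L_r=L/H$ and $L_p=1$.

*Proof.* See Appendix E.

**Corollary 2.** Let $H\ge3$ and $L\ge1$. Let $\mathcal X_0$ and $\mathcal A$ be unit cubes with the sup norm, of total dimension $d$, with $\dim\mathcal A\ge1$. The minimax expected regret under $\Delta\le\bar\Delta$ is at least
$$\frac1{1500}\Big[HK\wedge\Big(H(L^d\bar\Delta)^{\frac1{d+3}}K^{\frac{d+2}{d+3}}\ \vee\ H^{\frac{d+3}{d+2}}L^{\frac d{d+2}}K^{\frac{d+1}{d+2}}\Big)\Big].$$

*Proof.* Take $\epsilon$ equal to the bracket divided by $5K$. Grids give $XA\ge(2\sigma)^{-d}$ and $A\ge2$. The condition of Theorem 2 holds because $5^{d+2}\ge24\cdot2^d$. ∎

These instances have $\Lambda\le3L$ and $N_\sigma\le2(2/\sigma)^d$ for $\sigma\le1$. Hence Corollary 1 is tight in $K$, $\Delta$, $H$ and $\Lambda$, up to logarithms, whenever $\epsilon_*\le1/H$.

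### 4.2 Knowledge of $\Delta$

**Theorem 3.** Let $H=1$, with two states and two actions, and let $S$ divide $K$. There is an adaptive rule for the initial states under which every algorithm has either $\mathbb E\mathcal R(K)\ge S/8$ on an instance with $\Delta=0$, or $\mathbb E\mathcal R(K)\ge K/16$ on an instance with $\Delta\le S$.

*Proof.* See Appendix E.

Taking $S=K^{3/4}$ shows that no algorithm achieves Theorem 1(a) for adaptive initial states. Marinov and Zimmert (2021) prove a related impossibility for adaptively chosen losses. Here the MDPs are fixed in advance, and only the initial states react.

## 5 Proof Outline

**Concentration.** The main difficulty in the base learner is that $V_{h+1}$ depends on the samples used to average it. A separate union bound in each cell costs a factor $N_\sigma$ per cell, which produces the product of covering numbers. Following an idea of Z. Zhang et al. (2024), we take one union bound for all cells together. Their argument uses i.i.d. samples, which drift and aggregation destroy. We use monotonicity instead: the error functions decrease over time, so their level sets are nested, and there are only $e^{O(N_\sigma\log N_\sigma)}$ nested families (Lemma 4).

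**Bias due to non-stationarity.** On a window of variation $D$, the estimates are optimistic up to $Z=\epsilon+D$. We carry this shift through the recursion over $h$, where each step multiplies it by only $1+3/H$. The drift therefore costs $O(D)$ per episode rather than $O(HD)$ (Proposition 1).

**Regret bounds.** If the leader does badly on an interval where the MDP barely changes, an auditor on that interval would win. The set of such intervals is independent of the selection coins, so few of them can pass before an abort. The intervals where the MDP does change are few because each uses part of $\Delta$. Conversely, an abort shows that the leader exceeded its own guarantee, which certifies that the MDP has changed (Lemmas 7 and 8).

## 6 Conclusion

We determined the minimax dynamic regret of Lipschitz MDPs, up to logarithms, in the regime $\epsilon_*\le1/H$. It is attainable without knowing $\Delta$ for oblivious initial states, and not for adaptive ones. For larger $\epsilon_*$, our bounds still match in $K$, $\Delta$ and $\Lambda$, up to a factor that is at most $H$. Closing that gap remains open. We have not optimized constants or running time.

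# Appendix

## A Preliminaries

**Lemma 1.** Let $Y_1,\dots,Y_n\in[0,1]$ be adapted, with conditional means $\mu_1,\dots,\mu_n$. Each of the inequalities
$$\sum Y_k\le2\sum\mu_k+\ell,\qquad\sum\mu_k\le2\sum Y_k+2\ell$$
holds with probability at least $1-e^{-\ell}$.

*Proof.* On $[0,1]$, $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum(Y_k-2\mu_k)$ and $\exp\sum(\mu_k/2-Y_k)$ are supermartingales. Apply Markov's inequality. ∎

**Lemma 2 (scales).**

1. $\epsilon_j$ is non-increasing and $B_j$ is non-decreasing. Also $B_j\ge\epsilon_jm(\epsilon_j)\ge H$ and $2^j\epsilon_j^2\ge C_0\ell^3H^3$.
2. If $j\le i$, then $B_j(\epsilon_j\wedge1)\le4B_i(\epsilon_i\wedge1)$.
3. If $\epsilon\in2^{\mathbb Z}$ and $\epsilon_j>\epsilon$, then $2^j<m(\epsilon)$ and $B_j\le2\epsilon m(\epsilon)$.

*Proof.* The functions $\Gamma(\epsilon)$ and $\epsilon m(\epsilon)$ are non-increasing. So $m(2\epsilon)\le m(\epsilon)/2$, which gives $\epsilon_j\le2\epsilon_{j+1}$. The rest of item 1 follows from the definitions.

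By minimality, $2^j<m(\epsilon_j/2)$. This gives item 3, since $\epsilon_j/2\ge\epsilon$.

Item 2 is clear if $\epsilon_j=\epsilon_i$. Otherwise
$$B_j(\epsilon_j\wedge1)\le4\Gamma(\epsilon_j/2)\le4\Gamma(\epsilon_i)\le4B_i(\epsilon_i\wedge1).\qquad∎$$

**Probabilistic model.** In Appendices B and C, MonoVI$(\epsilon)$ runs on a fixed window $[s,t]\subseteq[K]$, with possibly adaptive initial states. In episode $k$, it holds estimates $q_h^k,V_h^k$ and proposes $\pi_k$. With probability $p\ge1/\ell$, independently of the past and of $x_1^k$, it is *fed*: $\pi_k$ is executed and the learner receives the trajectory. Whether or not it is fed, its gap is
$$g_k=(V^*_{k,1}-V^{\pi_k}_{k,1})(x_1^k)\in[0,H].$$

**Proposition 1.** With probability at least $1-5HKe^{-\ell}$,
$$\sum_{k=s}^t\big(g_k-C_0(\epsilon+\Delta_{[s,t]})\big)_+\le\epsilon\,m(\epsilon).$$

Appendices B and C prove this proposition, with the notation
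$$N=N_\sigma,\qquad D_h=\sum_{k=s}^{t-1}\Delta_h^k,\qquad\zeta_h=D_h+\Lambda\sigma,\qquad Z=\sum_h\zeta_h=\Delta_{[s,t]}+\epsilon.$$
The proposition is trivial if $N>K$ or $Z>H$, so we assume $N\le K$ and $Z\le H$.

For $k,k'\in[s,t]$ and any $L$-Lipschitz $f$,
$$|r_h^k(z)-r_h^{k'}(z')|+|P_h^kf(z)-P_h^{k'}f(z')|\le D_h+\Lambda\rho(z,z').\tag{2}$$
The right side is at most $2\zeta_h$ when $z$ and $z'$ share a cell.

Write $V_h^\circ=V^*_{s,h}$ and $Q_h^\circ=Q^*_{s,h}$. Both are $L$-Lipschitz. Backward induction with (2) gives $V^*_{k,h}\le V_h^\circ+Z$ for all $k\in[s,t]$.

## B Concentration

Fix $h$ and a cell $c$. Suppose its $i$-th sample $(\tilde r_i,y_i)$ is collected in episode $k_i$ at the point $z_i$. Let
$$\mu_i=(r_h^{k_i}+P_h^{k_i}V^\circ_{h+1})(z_i),\qquad\xi_i=\tilde r_i+V^\circ_{h+1}(y_i)-\mu_i.$$
The $\xi_i$ are martingale differences with $|\lambda\xi_i|\le1/4$. Let $v_i$ be their conditional variances.

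**Lemma 3.** With probability at least $1-2e^{-\ell}$, for all $n$,
$$\sum_{i\le n}(e^{\lambda\xi_i}-1)\ge-3\ell,\qquad\sum_{i\le n}(\xi_i+2\lambda\xi_i^2)\le5\lambda\sum_{i\le n}v_i+\frac\ell\lambda.$$

*Proof.* The product $\prod_i(1-\lambda\xi_i/3)$ is a positive martingale. By Ville's inequality, it stays below $e^\ell$ with probability at least $1-e^{-\ell}$. The first claim follows because, for $|u|\le1$,
$$-\log(1-u/3)\le u/3+u^2/9\le(e^u-1)/3.$$

For $|u|\le1/4$, we have $e^{u+2u^2}\le1+u+5u^2$. Hence $\exp\sum_i(\lambda\xi_i+2\lambda^2\xi_i^2-5\lambda^2v_i)$ is a supermartingale, and Ville's inequality gives the second claim. ∎

Let $\mathcal Y$ be a minimal $\sigma$-cover of $\mathcal X$, and let $\bar y$ be a fixed nearest point of $\mathcal Y$ to $y$. At step $h$, let $\bar y_{c,i}$ be the rounded $i$-th next state observed in cell $c$, and let $\bar P_{c,i}$ be its conditional law.

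**Lemma 4 (ordered families).** Fix $h$. With probability at least $1-e^{-\ell}$,
$$\sum_c\sum_{i\le n_c}\Big(f_c(\bar y_{c,i})-\big(1+\tfrac1H\big)\bar P_{c,i}f_c\Big)\le8H^2N\ell$$
holds simultaneously for all counts $n_c$ not exceeding the sample sizes, and all families of functions $f_c:\mathcal Y\to[0,2H]$ that are totally ordered pointwise.

*Proof.* First fix counts $n_c\le K$ and sets $Y_c\subseteq\mathcal Y$. Let $T$ be the left side for $f_c=\mathbb I_{Y_c}$, omitting any samples that are never collected.

The cell and index of a sample are known before its next state is drawn. Since $e^{1/H}-1\le(1+1/H)/H$, taking conditional expectations in chronological order gives $\mathbb Ee^{T/H}\le1$. Thus
$$\mathbb P(T>4HN\ell)\le e^{-4N\ell}.$$

A nested family $(Y_c)$ is specified by one ordering of $\mathcal Y$ and one prefix length per cell. Including the counts, there are at most $N!\,(N+1)^N(K+1)^N\le e^{3N\ell}$ choices. So with probability at least $1-e^{-\ell}$, we have $T\le4HN\ell$ for all nested families and all counts.

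If $(f_c)$ is totally ordered, the sets $\{f_c>u\}$ are nested for each $u$. Integrate the bound over $u\in[0,2H]$. ∎

**Good event.** Let $\mathcal G$ be the event that Lemmas 3 and 4 hold for all $h$ and $c$. It has probability at least $1-3HKe^{-\ell}$.

## C Regret of the base learner

### C.1 Upper bound on the true value function

**Lemma 5.** On $\mathcal G$, $V_h^k\ge V_h^\circ-Z$ for all $h$ and all $k\in[s,t]$.

*Proof.* Let $Z_h=\sum_{h'\ge h}\zeta_{h'}$. We show by backward induction on $h$ that $V_h^k\ge V_h^\circ-Z_h$ for all $k$. Since $Q_h^\circ$ is $L$-Lipschitz and at most $H$, it suffices to show that the bracket in (1) is always at least $Q_h^\circ(z_c)-Z_h$.

If $n<6\ell$, the bracket exceeds $1/\lambda\ge H$. Suppose $n\ge6\ell$. We have $\mu_i\ge Q_h^\circ(z_i)-D_h\ge Q_h^\circ(z_c)-\zeta_h$, so the induction hypothesis gives
$$\tilde r_i+V_{h+1}^k(y_i)\ge\xi_i+Q_h^\circ(z_c)-Z_h.$$
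By Lemma 3, $\log(\frac1n\sum_ie^{\lambda\xi_i})\ge\log(1-3\ell/n)\ge-6\ell/n$. The bonus in (1) cancels this term. ∎

Define $f_h^k=V_h^k-V_h^\circ+Z$. This function is $2L$-Lipschitz and non-increasing in $k$. On $\mathcal G$, it takes values in $[0,2H]$.

### C.2 One-step inequality

If cell $c$ holds $n$ step-$h$ samples before episode $k$, let
$$E_h^k(c)=\Big[\sum_{i\le n}\Big(f_{h+1}^k(\bar y_{c,i})-\big(1+\tfrac1H\big)\bar P_{c,i}f_{h+1}^k\Big)\Big]_+,\qquad b_h^k(c)=H\wedge\frac{7\ell/\lambda+2E_h^k(c)}n,$$
with $b_h^k(c)=H$ when $n=0$. Both quantities are determined before episode $k$. Let $\nu_h^k(z)$ be the variance of $V^\circ_{h+1}$ under $P_h^k(\cdot|z)$.

**Lemma 6.** On $\mathcal G$, if $z=(x,\pi_k(h,x))$ lies in cell $c$, then
$$V_h^k(x)\le(r_h^k+P_h^kV_{h+1}^k)(z)+\tfrac3HP_h^kf_{h+1}^k(z)+42\zeta_h+10\lambda\nu_h^k(z)+b_h^k(c).$$

*Proof.* All terms on the right are non-negative, so we may assume $b_h^k(c)<H$. Write $f=f_{h+1}^k$ and $\mu=(r_h^k+P_h^kV^\circ_{h+1})(z)$. By (2),
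$$\tilde r_i+V_{h+1}^k(y_i)\le\mu-Z+2\zeta_h+\xi_i+f(y_i).$$
We have $\lambda|\xi_i+f(y_i)|\le1$ and $\lambda(\xi_i+f(y_i))^2\le2\lambda\xi_i^2+f(y_i)/H$. Apply $\log u\le u-1$ and $e^w\le1+w+w^2$ (for $|w|\le1$) in (1), and then Lemma 3. Since $V_h^k(x)\le q_h^k(c)+L\sigma$, we obtain
$$V_h^k(x)\le\mu-Z+3\zeta_h+\frac{7\ell}{\lambda n}+\frac{5\lambda}n\sum_iv_i+\Big(1+\frac1H\Big)\frac1n\sum_if(y_i).\tag{3}$$

*Variance term.* The function $(V^\circ_{h+1}-P_h^kV^\circ_{h+1}(z))^2$ is $2HL$-Lipschitz, and rewards have variance at most $1/4$. So (2) gives $v_i\le\frac12+2\nu_h^k(z)+8H\zeta_h$. As $\lambda H\le1/4$ and $\lambda\le\zeta_h/4$,
$$5\lambda v_i\le10\lambda\nu_h^k(z)+11\zeta_h.$$

*Last term.* Rounding changes $f$ by at most $2\zeta_h$. Together with (2), this gives $\bar P_{c,i}f\le P_h^kf(z)+6\zeta_h$. Therefore
$$\frac1n\sum_if(y_i)\le\Big(1+\frac1H\Big)P_h^kf(z)+14\zeta_h+\frac{E_h^k(c)}n.$$

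Insert both bounds in (3). To conclude, use $(1+1/H)^2\le1+3/H$ and $\mu-Z+P_h^kf(z)=(r_h^k+P_h^kV_{h+1}^k)(z)$. ∎

### C.3 Proof of Proposition 1

**Recursion.** Work on $\mathcal G$ and fix $k$. Let $\psi_h=V_h^k-V_{k,h}^{\pi_k}+2Z$. Since
$$V_{k,h}^{\pi_k}\le V^*_{k,h}\le V_h^\circ+Z\le V_h^k+2Z,$$
we have $f_h^k\le\psi_h$ and $g_k\le\psi_1(x_1^k)$. Lemma 6 then gives
$$\psi_h(x)\le\big(1+\tfrac3H\big)P_h^k\psi_{h+1}(z)+42\zeta_h+10\lambda\nu_h^k(z)+b_h^k(c),\qquad\psi_{H+1}=2Z.$$
Let $\mathbb E_k$ be the expectation over a trajectory of $\pi_k$ from $x_1^k$ in the $k$-th MDP, with states $x_h$, pairs $z_h$ and cells $c_h$. Unrolling the recursion yields
$$g_k\le e^3\Big(44Z+10\lambda\,\mathbb E_k\sum_h\nu_h^k(z_h)+u_k\Big),\qquad u_k:=\mathbb E_k\sum_hb_h^k(c_h).$$

**Total variance.** Let $w_h=P_h^kV^\circ_{h+1}(z_h)$. By (2), $w_h\le V_h^\circ(x_h)+D_h$. Shifting the index and then telescoping,
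$$\mathbb E_k\sum_h\nu_h^k(z_h)\le\mathbb E_k\sum_h\big(V_h^\circ(x_h)^2-w_h^2\big)\le2H\,\mathbb E_k\sum_h\big(V_h^\circ(x_h)-w_h+D_h\big)\le4H^2.$$
Since $4\lambda H^2\le Z$, we get $g_k\le e^3(54Z+u_k)$. Hence $(g_k-C_0Z)_+\le e^3u_k$.

**Sum of bonuses.** For each cell, choose the episode that maximizes $E_h^k(c)$. The corresponding functions $f_{h+1}^k$ are totally ordered. Lemma 4, with $n_c=0$ when the maximum is zero, gives
$$\sum_c\max_kE_h^k(c)\le8H^2N\ell.$$
At each step $h$, a cell is visited at most once with each value of $n$, and $\sum_{n\le K}1/n\le\ell$. So along the observed trajectories,
$$\sum_{k\text{ fed}}\sum_hb_h^k(c_h^k)\le H\Big(HN+\frac{7\ell^2N}\lambda+16H^2N\ell^2\Big)\le\frac{45\ell^2H^3N}{\epsilon\wedge1}.$$

The variable $\mathbb I\{k\text{ fed}\}\sum_hb_h^k(c_h^k)$ always lies in $[0,H^2]$ and has conditional mean $pu_k$. By Lemma 1, outside a further event of probability $e^{-\ell}$,
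$$\sum_ku_k\le\frac{92\ell^3H^3N}{\epsilon\wedge1}.$$
Since $92e^3\le C_0$, the proposition follows. ∎

## D Regret bounds

### D.1 Good event for a block

Condition on the history before a block of order $i$ that starts at episode $s$. We construct the block in two stages, ignoring episodes after $K$.

1. Draw all the $U_k$. Run the leader over the whole planned block, feeding it when $U_k=\star$. For *every* level-$j$ interval $I$, run an auditor over all of $I$, feeding it when $U_k=j$ and recording its score. There are no dismissals or aborts at this stage.
2. Draw the selection coins independently, and apply the rules of Algorithm 1.

The initial states are oblivious, and each learner sees only its own trajectories. This construction therefore reproduces the law of the policies played, the scores and the end time of the real block.

Let $g_k$ and $g_k^I$ be the gaps of the leader and of the auditor of $I$ in the first stage. Let $G(I)=\sum_{k\in I}g_k$. Call a level-$j$ interval *calm* if $\Delta_I\le\epsilon_j$, and *costly* if $G(I)>(\alpha+2)B_j$. Neither property depends on the selection coins.

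Consider the following events.

- **(E1)** For every $t$ in the planned block, $\sum_{k=s}^t(g_k-C_0(\epsilon_i+\Delta_{[s,t]}))_+\le B_i$.
- **(E2)** For every calm level-$j$ interval $I$, $\sum_{k\in I}g_k^I\le(\alpha-1)B_j$.
- **(E3)** For every level-$j$ interval $I$ and every $t\in I$, the score after episode $t$ is within $B_j$ of $\sum_{k\in I,\,k\le t}(g_k-g_k^I)$.
- **(E4)** For every $j$ and $t$, consider three families of level-$j$ intervals: all of them; those in $[s,t]$ with $G(I)\ge B_j$; and those in $[s,t]$ that are calm and costly. If such a family has $n$ members, the number selected lies in $[p_jn/2-\ell,\ 2p_jn+\ell]$.

Events (E1) and (E2) follow from at most $3K$ applications of Proposition 1 with $p=1/M$.

For (E3), the score increments lie in $[-MH,MH]$ and have conditional mean $g_k-g_k^I$. By the maximal Azuma–Hoeffding inequality and Lemma 2(1), each interval fails with probability at most $2\exp(-2^j\epsilon_j^2/(2M^2H^2))\le2e^{-\ell}$.

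Event (E4) follows from Lemma 1, conditionally on the first stage. It covers every $t$, so it applies at the random end of the block.

The total failure probability is at most $(15HK^2+4K+6K^2)e^{-\ell}\le\delta/K$. There are at most $K$ blocks, so with probability at least $1-\delta$ the four events hold in all of them. We assume this from now on.

### D.2 Regret in one block

Let $[s,t]$ be the episodes actually played in a block of order $i$, and let $D=\Delta_{[s,t]}$.

**Lemma 7.** If the block is aborted, then $D>\epsilon_i$.

*Proof.* Suppose $D\le\epsilon_i$. By (E1), $G([s,t])\le\alpha B_i$. So at most $\alpha B_i/B_j$ level-$j$ intervals in $[s,t]$ have $G(I)\ge B_j$. By (E3) and $g_k^I\ge0$, every winning interval is among them. By (E4), at most $\tau_j$ of them are selected, so no abort occurs. ∎

**Lemma 8.** For every $\epsilon\in2^{\mathbb Z}$, the regret in the block is
$$\lesssim B_i+2^i\epsilon+m(\epsilon)D+H\Gamma(\epsilon)D/\epsilon.$$

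*Proof.* **Step 1: cost of the auditors.** The regret in episode $k$ is at most $g_k$ plus the gaps of all active auditors. Just before its last active episode, a level-$j$ auditor has score at least $-\alpha B_j$. By (E3) and $H\le B_j$, its total gap while active is at most $G(I\cap[s,t])+(\alpha+2)B_j$.

By (E4), level $j$ has at most $2p_j2^{i-j}+\ell$ auditors. Since $p_j2^{i-j}B_j=B_i$, the regret in the block is $\lesssim G([s,t])+B_i$.

**Step 2: dyadic decomposition.** Single episodes are never costly, so the maximal non-costly intervals contained in $[s,t]$ partition it. Each is either the whole planned block, or has a parent that is costly or extends beyond $t$. At most one such parent per level extends beyond $t$, and each parent has two children.

Among the level-$j$ intervals in $[s,t]$, let $n_j$ count those that are calm and costly, and let $n_j'$ count those that are not calm. Then
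$$G([s,t])\le(\alpha+2)B_i+2(\alpha+2)\sum_{j\le i}B_j(1+n_j+n_j').$$

**Step 3: intervals that are not calm.** If $\epsilon_j\le\epsilon$, then $n_j'B_j\le2^i\epsilon$. Otherwise, $n_j'\le D/\epsilon_j$ and Lemma 2(3) give $n_j'B_j\le2^jD\le m(\epsilon)D$.

**Step 4: calm and costly intervals.** If $\epsilon_j\ge H$, then $n_j=0$. If $\epsilon_j\ge D$, each costly interval contributes at least $(\alpha+2-2C_0)B_j=4B_j$ to the sum in (E1), so $n_jB_j\le B_i$.

Now suppose $\epsilon_j<H\wedge D$. On a calm interval, (E2) and (E3) show that the score never falls below $-\alpha B_j$ and ends at or above $G(I)-\alpha B_j$. So every selected calm and costly interval in $[s,t]$ produces a win. The block has at most $\tau_j+1$ wins at level $j$. Thus (E4) gives $p_jn_j/2-\ell\le\tau_j+1$, and so
$$n_jB_j\le4\alpha B_i+5\ell B_j/p_j.$$

It remains to bound $B_j/p_j=B_j\epsilon_j/\epsilon_i$. By Lemma 2(2),
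$$B_j/p_j\le4B_i\,\frac{\epsilon_j\vee1}{\epsilon_i\vee1}.$$
This is at most $4B_i$ if $\epsilon_j\le1$, and at most $4\cdot2^i\epsilon$ if $1<\epsilon_j\le\epsilon$.

Finally, suppose $\epsilon_j>\epsilon\vee1$. Lemma 2(3), applied at $\epsilon\vee1$, gives $B_j\le2\Gamma(\epsilon)$. Lemma 2(2) gives $B_j\le4\cdot2^i\epsilon_i^2$. Taking the geometric mean and using $\epsilon_j^2\le HD$,
$$B_j/p_j\le\sqrt{8\cdot2^i\,\Gamma(\epsilon)HD}\le2^i\epsilon+2H\Gamma(\epsilon)D/\epsilon.$$

Summing over at most $\ell$ levels completes the proof. ∎

### D.3 Proof of Theorem 1

**Part (a).** Fix $\epsilon\in2^{\mathbb Z}$. Group the blocks into epochs, each ending at an abort or at episode $K$. An epoch with blocks of orders $0,\dots,i$ lasts at least $2^i$ episodes. Over this epoch, the first two terms in Lemma 8 sum to at most $\ell B_i+2^{i+1}\epsilon$. There are three cases.

- If $\epsilon_i\le\epsilon$, then $B_i\le2^i\epsilon$.
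- If $\epsilon_i>\epsilon$ and the last block is aborted, Lemmas 7 and 2(3) give $B_i\le2^iD\le m(\epsilon)D$, where $D$ is the variation in that block.
- Otherwise the epoch is the final one, and Lemma 2(3) gives $B_i\le2\epsilon m(\epsilon)$.

The variations of the blocks sum to at most $\Delta$. Hence, simultaneously for all $\epsilon\in2^{\mathbb Z}$,
$$\mathcal R(K)\lesssim K\epsilon+m(\epsilon)(\epsilon+\Delta)+H\Gamma(\epsilon)\Delta/\epsilon.\tag{4}$$
For any $\sigma>0$ and $\epsilon\ge\Lambda H\sigma$, the right side is
$$\lesssim K\epsilon+H^3N_\sigma\Big(1+\frac1\epsilon+\frac\Delta{\epsilon^2}+\frac{H\Delta}\epsilon\Big).$$
This is $\lesssim\Phi(\sigma,\Delta)$ when $\epsilon$ is the smallest power of two above
$$\Lambda H\sigma\ \vee\ \sqrt{H^3N_\sigma/K}\ \vee\ H(N_\sigma\Delta/K)^{1/3}\ \vee\ H^2\sqrt{N_\sigma\Delta/K}.$$

**Part (b).** Choose $\epsilon$ in the same way, with $\bar\Delta$ in place of $\Delta$. Restart MonoVI$(\epsilon)$ every $W=\lceil m(\epsilon)\rceil$ episodes and always feed it. Either $W\le2m(\epsilon)$, or $W=1$ and each window has zero variation. Applying Proposition 1 on each window gives, with probability at least $1-\delta$,
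$$\mathcal R(K)\le C_0K\epsilon+2C_0m(\epsilon)\Delta+(K/W+1)\,\epsilon m(\epsilon).$$
This implies (4), and we conclude as before. ∎

## E Proofs of the lower bounds

### E.1 Proof of Theorem 2

The construction combines independent segments (Besbes et al., 2014), Lipschitz bumps (Kleinberg, 2004), and a rewarding absorbing state reached at rate $1/H$ (Zhou et al., 2021).

**Instances.** Let $(x_u)_{u\in[X]}$ and $(a_v)_{v\in[A]}$ be the separated points. Every episode starts at $(x_1,0)$. The reward in state $(x,\omega)$ is $\omega$. The first coordinate of the next state is uniform on $\{x_u\}$, independently of everything else.

The flag $\omega=1$ is absorbing. Given $\theta\in[A]^{[H]\times[X]}$, the flag moves from $0$ to $1$ with probability
$$\beta_h(x,a)=\frac1{2H}+\frac LH\max_u\big(\sigma-\rho_0(x,x_u)-\rho_{\mathcal A}(a,a_{\theta(h,u)})\big)_+.$$
The bumps have height $\gamma=\epsilon/H^2$, so $\beta_h\in[\frac1{2H},\frac1H]$. Split time into segments of length $n=\lceil H^3XA/(24\epsilon^2)\rceil$, and draw $\theta$ uniformly and independently for each segment.

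**Assumptions.** The rewards are $(L/H)$-Lipschitz. The $\mathbb W_1$ distance between two next-state laws is $H/L$ times the difference of their flag probabilities. Since $\beta_h$ is $(L/H)$-Lipschitz and different flags are at distance at least $H/L$, we may take $L_p=1$.

Let $\bar V_{h+1}$ be the average of $V^*_{h+1}(x_u,0)$ over $u$, and let $w_h=H-h-\bar V_{h+1}\in[0,H]$. Then
$$Q_h^*((x,0),a)=\bar V_{h+1}+w_h\beta_h(x,a),\qquad Q_h^*((x,1),a)=H-h+1.$$
So $Q_h^*$ is $L$-Lipschitz for each flag value. It is also $L$-Lipschitz across flag values, because it lies in $[0,H]$.

Each change of $\theta$ adds at most $H\cdot L\cdot(H/L)\gamma=\epsilon$ to the variation. There are $\lceil K/n\rceil-1\le\bar\Delta/\epsilon$ changes, so $\Delta\le\bar\Delta$.

**Regret of an episode.** Let $2\le h\le H-1$. Since $(1-1/H)^{H-1}\ge1/e$, we have $w_h\ge(H-h)/e$, and every policy visits $(x_u,0)$ at step $h$ with probability in $[\frac1{eX},\frac1X]$.

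Say that $\pi_k$ *misses* $(h,u)$ if its step-$h$ action at $(x_u,0)$ is at distance at least $\sigma$ from $a_{\theta(h,u)}$. The regret of an episode is the expected sum of $V_h^*-Q_h^*$ along the trajectory. It is therefore at least
$$\sum_{h=2}^{H-1}\sum_{u=1}^X\frac{\gamma(H-h)}{e^2X}\,\mathbb I\{\pi_k\text{ misses }(h,u)\}.\tag{5}$$

**Probability of a miss.** Fix $k,h,u$, and all parameters except $\theta(h,u)$ in the current segment. Let $\mathbb P_v$ be the law of the history before episode $k$, together with $\pi_k$, when this parameter equals $v$. Let $\mathbb P_0$ be the law when this bump is removed.

One visit to the bump contributes at most $3H\gamma^2$ to the divergence, since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. The $A$ candidate bumps are disjoint, and the expected number of earlier step-$h$ visits to $(x_u,0)$ in the segment is at most $(n-1)/X$. The chain rule gives
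$$\sum_v\mathrm{KL}(\mathbb P_0,\mathbb P_v)\le3H\gamma^2(n-1)/X\le A/8.$$
By Pinsker's and Jensen's inequalities, the probability of not missing, averaged over $v$, is at most $1/A+1/4\le3/4$.

For $H\ge3$, we have $\sum_{h=2}^{H-1}(H-h)\ge H^2/9$. So (5) has expectation at least $\gamma H^2/(36e^2)\ge\epsilon/300$. Sum over $k$, and fix a parameter sequence whose regret is at least the average. ∎

### E.2 Proof of Theorem 3

Use discrete metrics and constant transitions. In state $x_0$, all rewards are zero. In state $x$, action 1 pays $1/2$. Split time into $S$ windows of equal length. The initial state is $x$ until action 2 has been played in the current window, and $x_0$ for the rest of that window.

In the stationary instance, action 2 in state $x$ pays a Bernoulli$(1/4)$ reward. In the instance indexed by $\theta\in\{0,1\}^S$, it pays $\theta_w$ throughout window $w$, so $\Delta\le S$.

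Draw the $\theta_w$ independently from Bernoulli$(1/4)$. Action 2 is observed in state $x$ at most once per window. The interaction therefore has the same law under this mixture as in the stationary instance.

Let $T$ be the expected number of windows in which action 2 is played in state $x$. The stationary regret is $T/4$. If this is below $S/8$, then $T<S/2$. The event that action 2 is never played in window $w$ is independent of $\theta_w$, so the regret averaged over $\theta$ is at least
$$(S-T)\cdot\frac14\cdot\frac K{2S}\ge\frac K{16}.$$
Some fixed $\theta$ attains this value. ∎
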